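# Semidefinite programming solves rotation synchronization on any graph (of small resistance)

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the semidefinite relaxation for synchronization over $O(d)$ with Gaussian noise returns the exact maximum likelihood estimate, with high probability, on *every* $n$-vertex measurement graph for which $dR\log(2nd)$ is below an absolute constant. Here $R$ is the largest effective resistance when each edge has resistance equal to its noise variance. For $d\ge2$, no method estimates all relative rotations accurately once $dR\ge1$, so the condition is within one logarithm of the statistical limit on every graph. Earlier guarantees for general graphs depend on the spectral gap. On grids they require polynomially small noise, whereas we allow inverse logarithmic noise. Under the same condition, a low-rank factorization of the relaxation has no spurious local optima. We also bound the error of each relative rotation, with the optimal leading constant.

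## 1 Introduction

In synchronization, we estimate $n$ unknown rotations from noisy measurements of some of their ratios. The problem arises in structure from motion, robot mapping and molecular imaging. Maximum likelihood estimation is nonconvex and NP-hard in general, so it is commonly replaced by a semidefinite program (SDP) (Singer, 2011).

This relaxation works very well in practice. Its solution is often *exactly* the maximum likelihood estimate, in which case we call it *tight*. Certifiable solvers in robotics depend on this behavior (Rosen et al., 2019). Bandeira et al. (2014) posed the tightness of maximum likelihood relaxations as an open problem. The difficulty is that the estimate is not the ground truth. It depends on the noise through an implicit nonlinear equation, and so does its certificate of optimality.

On complete graphs, tightness is now known at nearly optimal noise levels (Zhong & Boumal, 2018; Ling, 2022). Measurement graphs in vision and robotics are usually sparse and geometric, however, and their spectral gaps are tiny. On a three-dimensional grid, the general guarantees need noise of order $n^{-2/3}$ or less. *Which property of a graph makes the relaxation tight?*

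In this work, we show that small effective resistance suffices, with no assumption on degrees, expansion or uniformity of the noise. Resistance also determines how accurately any method can estimate the rotations. So, up to one logarithmic factor in the noise variance, the relaxation is tight whenever all relative rotations can be estimated accurately. The main step shows that the residual of the maximum likelihood fit, after centering, is no larger than a constant multiple of fresh Gaussian noise in *every* seminorm.

## 2 Preliminaries

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices and $m$ arbitrarily oriented edges. Each vertex has an unknown matrix $X_v^*\in O(d)$. On each edge $e=(u,v)$ we observe
$$Y_e=X_u^*X_v^{*\top}+\sigma_eW_e ,$$
where the $\sigma_e>0$ are known and all entries of all $W_e$ are independent standard Gaussians. Put $w_e=\sigma_e^{-2}$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm.

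For an $nd\times nd$ matrix $M$ with $d\times d$ blocks, let $\ell(M)=\sum_{e=(u,v)}w_e\langle Y_e,M_{uv}\rangle$. Stacking the $X_v$ vertically, maximum likelihood is
$$\text{maximize }\ \ell(XX^\top)\quad\text{subject to } X_v\in O(d). \tag{1}$$
Multiplying every $X_v$ on the right by the same orthogonal matrix changes nothing, so the object to be estimated is $X^*X^{*\top}$. The relaxation is
$$\text{maximize }\ \ell(M)\quad\text{subject to } M\succeq0,\ M_{vv}=I_d. \tag{2}$$
Large instances are usually solved by local search on the rank-$p$ factorization (Burer & Monteiro, 2003):
$$\text{maximize }\ \ell(BB^\top)\quad\text{subject to } B_v\in\mathbb R^{d\times p},\ B_vB_v^\top=I_d. \tag{3}$$
A *second-order critical point* of (3) has zero Riemannian gradient and negative semidefinite Riemannian Hessian. Every local maximum is such a point.

### 2.1 Effective resistance

For a matrix-valued function $f$ on $V$, set $(Df)_e=\sqrt{w_e}\,(f_v-f_u)$ for $e=(u,v)$. Its energy is $\|Df\|^2=\sum_ew_e\|f_v-f_u\|^2$. The *effective resistance* $R_{uv}$ between any two vertices is the least number such that
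$$\|f_u-f_v\|^2\le R_{uv}\|Df\|^2\quad\text{for all } f. \tag{4}$$
Throughout,
$$R=\max_{u,v}R_{uv},\qquad \varepsilon=\sqrt{dR\log(2nd)},\qquad k=d(d-1)/2 .$$
Note that $\sqrt R\le\varepsilon$. If all $\sigma_e$ equal $\sigma$, then $R\le2\sigma^2/\lambda_2$, where $\lambda_2$ is the spectral gap of the unweighted Laplacian. This bound can be loose by a polynomial factor.

## 3 Related work

### 3.1 Complete and random graphs

For phase synchronization on the complete graph, Bandeira et al. (2017) proved tightness for $\sigma\lesssim n^{1/4}$. We use the same dual certificate, written as a quadratic form. Zhong & Boumal (2018) reached $\sigma\lesssim\sqrt{n/\log n}$ by a leave-one-out analysis. Ling (2022) treated $O(d)$ under the condition $\sigma^2\lesssim n/(d(d+\log n))$. On the complete graph, our condition is $\sigma^2\lesssim n/(d\log(nd))$. It contains both results and has the optimal dependence on $d$ up to a logarithm. Gao & Zhang (2023) found the exact minimax constant on Erdős–Rényi graphs.

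### 3.2 General graphs

Rosen et al. (2019) proved tightness for sufficiently small noise in pose synchronization. For rotation-valued measurements, Eriksson et al. (2018) showed that residual angles of order $\lambda_2$ divided by the maximum degree suffice. McRae & Boumal (2024) obtain tightness when the noise matrix has operator norm of order $\lambda_2/\sqrt{nd}$. These results are deterministic and allow adversarial noise. Ours uses randomness to remove the spectral gap.

Abbe et al. (2018) showed that weak recovery is possible at constant noise on grids of dimension at least three. Their estimators are different from (1) and (2).

### 3.3 Low-rank landscapes

McRae & Boumal (2024) proved that (3) has no spurious local optima in the noiseless case when $p\ge d+2$, and extended this to small noise. Ling (2026) gives guarantees in terms of the condition number of the certificate, which is polynomially large on grids. We combine the random tangent directions of McRae and Boumal with a comparison between the certificate and the graph's own Laplacian.

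### 3.4 Resistance and Gaussian tools

Boumal et al. (2014) expressed the Cramér–Rao bound for synchronization through the Laplacian pseudoinverse, and hence through resistances. Pairing resistances with matrix concentration goes back to Spielman & Srivastava (2011). We apply the Maurey–Pisier inequality (Pisier, 1986) recursively, which resembles the treatment of higher derivatives by Adamczak & Wolff (2015).

## 4 Small resistance makes the relaxation tight

This section states our main results. Theorem 1 gives tightness, and Theorem 2 extends it to local search. The proofs are in Appendices A and B. Fix any root vertex $o$.

**Theorem 1.** *There is an absolute constant $C_0$ such that, if $C_0\varepsilon\le a\le1/2$, the following hold with probability at least $1-\exp(-a^2/(1152R))$.*

1. *Problem (1) has a unique solution $\hat X$ with $\hat X_o=X_o^*$.*
2. *The matrix $\hat X\hat X^\top$ is the unique solution of (2).*
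3. *For every vertex $v$, $\|\hat X_v-X_v^*\|_{\rm op}<a$.*

By the third claim, $\hat X_v$ and $X_v^*$ have the same determinant, so the theorem also covers $SO(d)$.

It covers complex phase synchronization too. Identify $\mathbb C$ with the span of the $2\times2$ rotation matrices, and add independent Gaussian noise in the orthogonal complement to obtain our model. The feasible set of the complex SDP embeds in that of (2) and contains $\hat X\hat X^\top$. On this set, $\ell$ does not depend on the added noise.

**Theorem 2.** *Under the assumptions of Theorem 1, and with the same probability, the following also holds. For every*
$$p>d+2+\frac{4da}{1-a},$$
*every second-order critical point $B$ of (3) satisfies $BB^\top=\hat X\hat X^\top$.*

Taking $a=1/6$ allows $p\ge2d+2$. Taking $a=1/(6d)$ allows $p\ge d+3$.

The proof of Theorem 1 measures the residual of a critical point in a seminorm $N$, chosen so that $N<1$ certifies tightness. Fresh noise has $N=O(\varepsilon)$. We show that if the certificate holds with probability $1/2$, then the actual residual also has $N=O(\varepsilon)$ with larger probability. This improvement lets us raise the noise gradually from zero to its true level.

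## 5 How accurate is the solution?

Tightness is useful when the maximum likelihood estimate is close to the truth. We now show that its error on each pair of vertices is governed by the resistance of that pair, and that no estimator does better.

**Theorem 3.** *Let $d\ge2$, and let $u\ne v$ be any two vertices.*

*(i) If $2C_0\varepsilon\le a\le1/2$, a maximum likelihood estimate satisfies*
$$\Big(\mathbb E\|\hat X_u\hat X_v^\top-X_u^*X_v^{*\top}\|^2\Big)^{1/2}\le\frac{\sqrt{kR_{uv}}}{(1-a)^2}+4\sqrt d\,e^{-a^2/(9216R)} .$$

*(ii) On every graph, for every estimator $T$ and every $0<\tau^2\le1/d$,*
$$\sup_{X^*\in SO(d)^V}\mathbb E\|T-X_u^*X_v^{*\top}\|^2\ge\frac{k\,(1-\tau^2d/6)^2}{R_{uv}^{-1}+\tau^{-2}} .$$

If $dR_{uv}\le1$, choosing $\tau^2=\sqrt{R_{uv}/d}$ gives the lower bound $(1-2\sqrt{dR_{uv}})\,kR_{uv}$. The leading constant in (i) is therefore optimal.

If $dR_{uv}\ge1$, choosing $\tau^2=1/d$ gives the lower bound $(d-1)/6$. This is a constant fraction of the error $d$ of the estimator $T=0$. Accurate estimation of all pairs thus requires $dR<1$.

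*Proof.* Part (i) is proved in Appendix C. For (ii), choose $h:V\to\mathbb R$ with $h_u=1$, $h_v=0$ and $\|Dh\|^2=1/R_{uv}$. Let $A$ be a centered Gaussian with covariance $\tau^2I$ in the $k$-dimensional space of skew-symmetric matrices. Set $X_x^*=\exp(h_xA)$ for $x\in V$. The target is then $\exp A$, whose skew part is $\sinh A$.

The mean of the measurement on $(x,y)$ is $\exp((h_x-h_y)A)$. The exponential is 1-Lipschitz on skew matrices, so the Fisher information about $A$ has trace at most $k\|Dh\|^2=k/R_{uv}$. The prior has Fisher information of trace $k/\tau^2$.

The van Trees inequality (Gill & Levit, 1995) bounds the Bayes risk for a function $\varphi(A)$ below by $(\mathbb E\operatorname{div}\varphi)^2$ divided by the sum of these two traces. Applying it to the skew part of $T$ gives
$$\mathbb E\|T-\exp A\|^2\ge\frac{(\mathbb E\operatorname{div}\sinh A)^2}{k/R_{uv}+k/\tau^2}.$$
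Gaussian integration by parts and the inequality $x\sin x\ge x^2-x^4/6$ give
$$\mathbb E\operatorname{div}\sinh A=\tau^{-2}\,\mathbb E\langle A,\sinh A\rangle\ge k-\frac{\mathbb E\operatorname{tr}A^4}{6\tau^2}.$$
The entries above the diagonal of $A$ are independent with variance $\tau^2/2$. Hence $\mathbb E\operatorname{tr}A^4=\tfrac14\tau^4d(d-1)(2d-1)\le\tau^4kd$, and (ii) follows. ∎

## 6 Examples

Table 1 evaluates Theorem 1 on standard graphs.

| Graph | $\lambda_2$ | $R/\sigma^2$ | Largest $\sigma$ covered |
|---|---|---|---|
| Complete | $n$ | $1/n$ | $\sqrt{n/\log n}$ |
| Hypercube | $1$ | $1/\log n$ | $1$ |
| Bounded-degree expander | $1$ | $1$ | $1/\sqrt{\log n}$ |
| Three-dimensional grid | $n^{-2/3}$ | $1$ | $1/\sqrt{\log n}$ |
| Two-dimensional grid | $1/n$ | $\log n$ | $1/\log n$ |

*Table 1: Orders of magnitude for fixed $d$ and uniform noise $\sigma$. On grids, the explicit conditions in Section 3.2 require noise of order $\lambda_2$ or less.*

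Small resistance is not necessary for tightness on every graph. For example, (2) is always tight on a tree. However, the logarithm cannot be removed from a condition that depends only on $R$ and $n$.

**Proposition.** *For each fixed $d$, there are instances with $R\log n=16/3$ on which (2) fails to be tight with probability tending to one.*

*Proof.* Take $(n-1)/2$ triangles sharing one vertex, with $\sigma^2=4/\log n$. Then $R=4\sigma^2/3$. The optimal values of (1) and (2) are sums over triangles, because solutions on separate triangles can be aligned at the shared vertex. We drop the common weight.

Suppose a triangle has measurements $I$, $I$ and $\operatorname{diag}(-1,1,\dots,1)$. For any feasible point of (1), one of the three matrices $X_u^\top Y_eX_v$ has determinant $-1$. The value is therefore at most $3d-2$. In (2), use planar unit vectors at angles $0,\pi/3,2\pi/3$ for the first coordinate, and constant vectors for the others. This gives $3d-3/2$.

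A positive gap survives if each measurement moves by at most $1/(20\sqrt d)$, since each value then moves by at most $3/20$. For $X^*=I$ and $\sigma\le1$, a triangle's measurements lie in this neighborhood with probability at least $c(d)e^{-3/\sigma^2}=c(d)n^{-3/4}$. The triangles are independent, so some triangle does so with probability tending to one. ∎

## 7 Conclusion

On every graph of small effective resistance, the semidefinite relaxation returns the maximum likelihood estimate, and low-rank local search has no spurious optima. The condition is within one logarithm of what accurate estimation requires, so a small spectral gap is not in itself a computational obstacle. Our proof uses Gaussian noise. Extending it to outliers, and to poses that include translations, remains open.

## A Proof of Theorem 1

We use four standard facts. In them, $W,H,H'$ are independent standard Gaussian vectors, $|\cdot|$ is any seminorm, and $\partial_H$ is the directional derivative.

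* **(G1)** If $\mathbb P[W\in\Omega]\ge1/2$, then $\mathbb P[\operatorname{dist}(W,\Omega)\ge r]\le e^{-r^2/2}$ (Ledoux, 2001).
* **(G2)** A $q\times q$ matrix $Z$ with centered jointly Gaussian entries satisfies $\mathbb E\|Z\|_{\rm op}\le\sqrt{2\nu\log 2q}$, where $\nu=\max(\|\mathbb EZZ^\top\|_{\rm op},\|\mathbb EZ^\top Z\|_{\rm op})$ (Tropp, 2015, Theorem 4.1.1).
* **(G3)** If $F$ is locally Lipschitz with polynomially bounded derivative, then $\mathbb E|F(W)-\mathbb EF(W)|\le\frac\pi2\mathbb E|\partial_HF(W)|$ (Pisier, 1986).
* **(G4)** If a linear map $A$ has norm at most $\lambda$, then $\mathbb E|AH|\le\lambda\mathbb E|H'|$, with $H'$ standard in the target space. Indeed, $\lambda H'$ has the law of $AH$ plus an independent centered Gaussian, so Jensen's inequality applies.

Facts (G1) and (G3) remain valid with $tW$ in place of $W$, for $0\le t\le1$.

### A.1 The certificate

Replacing $Y_e$ by $X_u^{*\top}Y_eX_v^*$, we may assume that $X_v^*=I$ for all $v$. Thus $Y_e=I+W_e/\sqrt{w_e}$.

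Write $\operatorname{sym}A=(A+A^\top)/2$ and $\operatorname{skew}A=(A-A^\top)/2$. On an edge $(u,v)$, write $\nabla f=f_v-f_u$ and $\bar f=(f_u+f_v)/2$. Pointwise products satisfy $\nabla(fg)=\bar f\,\nabla g+(\nabla f)\bar g$. Put $\|f\|_\infty=\max_v\|f_v\|_{\rm op}$.

We need three Euclidean spaces:

* $\mathcal H=(\mathbb R^{d\times d})^E$, which contains the noise;
* $\mathcal F$, the functions $f:V\to\mathbb R^d$ with $f_o=0$, with norm $\|Df\|$;
* $\mathcal A$, the skew-matrix-valued functions $\psi$ with $\psi_o=0$, with norm $\|D\psi\|$.

Let $P$ be the orthogonal projection of $\mathcal H$ onto $D\mathcal A$. Since $D$ annihilates constants, $D\phi\in D\mathcal A$ for every skew-valued $\phi$.

The *residual* of $X\in O(d)^V$ is the element $U=U(W,X)\in\mathcal H$ given by
$$U_e=\sqrt{w_e}\,(X_u^\top Y_eX_v-I)=X_u^\top W_eX_v+\sqrt{w_e}\,(X_u^\top X_v-I). \tag{5}$$
Call $X$ *critical* if $PU=0$. This is the first-order condition for (1).

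For $f,g:V\to\mathbb R^{d\times p}$, define the symmetric bilinear map
$$K(f,g)_e=\sqrt{w_e}\,\big[\operatorname{sym}(f_ug_u^\top)+\operatorname{sym}(f_vg_v^\top)-f_ug_v^\top-g_uf_v^\top\big],$$
and put $K(f)=K(f,f)$. Comparing symmetric and skew parts gives
$$K(f,g)_e=\sqrt{w_e}\,\big[\operatorname{sym}(\nabla g\,\nabla f^\top)-2\operatorname{skew}(\bar g\,\nabla f^\top)\big]-\big(D\operatorname{skew}(fg^\top)\big)_e. \tag{6}$$
So, modulo $D\mathcal A$, the function $f$ enters only through its gradient. Define the seminorm
$$N(U)=\max\big\{|\langle(I-P)U,K(f)\rangle|:\ f\in\mathcal F,\ \|Df\|\le1\big\}.$$

**Lemma 1.** *We have $N(U)\le3\sqrt R\,\|U\|$. If $H\in\mathcal H$ and $\gamma\in\mathcal A$ are standard Gaussians, then*
$$\mathbb EN(H)\le\sqrt{10}\,\varepsilon,\qquad\mathbb E\|\gamma\|_\infty\le\varepsilon,\qquad\mathbb E\|\gamma_u-\gamma_v\|^2=kR_{uv}.$$

*Proof.* Let $f\in\mathcal F$ have $\|Df\|=1$. By (4), $\nabla f$ and $\bar f$ have norm at most $\sqrt R$. The last term of (6) vanishes when $g=f$, so $\|K(f)\|\le3\sqrt R$. This gives the first claim.

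Let $(h_i)$ be an orthonormal basis, in the energy norm, of the real functions vanishing at $o$. By (4), $\sum_i(h_i(u)-h_i(v))^2=R_{uv}$. The corresponding basis $(g_i)$ of $\mathcal F$ thus satisfies $\sum_i\|\nabla g_i\|^2\le dR$ and $\sum_i\|\bar g_i\|^2\le dR$ on every edge.

Now $N(H)$ is the operator norm of the symmetric Gaussian matrix $Z$ representing $(f,g)\mapsto\langle H,(I-P)K(f,g)\rangle$ on $\mathcal F$. By (6),
$$\mathbb E\|Zf\|_{\mathcal F}^2=\sum_i\|(I-P)K(f,g_i)\|^2\le\sum_ew_e\|\nabla f\|^2\sum_i\big(\|\nabla g_i\|^2+4\|\bar g_i\|^2\big)\le5dR .$$
Fact (G2) gives the bound on $\mathbb EN(H)$.

The same basis $(h_i)$ gives $\mathbb E\|\gamma_u-\gamma_v\|^2=kR_{uv}$ and $\mathbb E\gamma_v\gamma_v^\top=\frac{d-1}2R_{vo}I$. Applying (G2) to the block diagonal matrix with blocks $\gamma_v$ bounds $\mathbb E\|\gamma\|_\infty$. ∎

**Lemma 2.** *If $PU=0$, then for all $p$ and all $f,g:V\to\mathbb R^{d\times p}$,*
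$$|\langle U,K(f,g)\rangle|\le N(U)\,\|Df\|\,\|Dg\|. \tag{7}$$
*If $X$ is critical and its residual has $N(U)<1$, then $XX^\top$ is the unique solution of (2), and $\|U\|\le\|W\|$.*

*Proof.* By (6), adding a constant to $f$ changes $K(f,g)$ by an element of $D\mathcal A$. The same holds for $g$ by symmetry, so we may assume $f_o=g_o=0$. For $p=1$, (7) holds because $N(U)$ is the norm of a symmetric bilinear form. For general $p$, sum over columns and use Cauchy–Schwarz.

Write any feasible point of (2) as $BB^\top$, and set $f_v=X_v^\top B_v$. Then $f_vf_v^\top=I$, so $K(f)_e=2\sqrt{w_e}(I-f_uf_v^\top)$. By (5),
$$2\big[\ell(XX^\top)-\ell(BB^\top)\big]=\|Df\|^2+\langle U,K(f)\rangle=:Q(f). \tag{8}$$
By (7), this is positive unless $f$ is constant, in which case $BB^\top=XX^\top$.

In particular, $X$ solves (1). It therefore minimizes $\sum_ew_e\|Y_e-X_uX_v^\top\|^2$. This sum equals $\|U\|^2$ at $X$ and $\|W\|^2$ at the ground truth. ∎

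### A.2 The certificate is stable

For $\psi\in\mathcal A$, define a linear operator on $\mathcal H$ by
$$(T_\psi U)_e=U_e\psi_v-\psi_uU_e .$$
It is skew-adjoint and has norm at most $2\|\psi\|_\infty$.

**Lemma 3.** *If $PU=0$, then*
$$\|PT_\psi U\|\le N(U)\|D\psi\|,\qquad N(T_\psi U)\le9\sqrt R\,N(U)\|D\psi\| .$$

*Proof.* For $\phi\in\mathcal A$ and $f\in\mathcal F$, expanding the definitions gives
$$-T_\psi D\phi=K(\psi,\phi)+D\operatorname{skew}(\psi\phi),$$
$$-T_\psi K(f)=2K(f,\psi f)-K(\psi,ff^\top)-D\operatorname{skew}(\psi ff^\top).$$
The last term of each identity is orthogonal to $U$. The first identity gives $\langle T_\psi U,D\phi\rangle=\langle U,K(\psi,\phi)\rangle$, so (7) proves the first claim.

Let $\|Df\|=1$. The product rule and (4) give $\|D(\psi f)\|\le2\sqrt R\|D\psi\|$ and $\|D(ff^\top)\|\le2\sqrt R$. By the second identity and (7),
$$|\langle T_\psi U,K(f)\rangle|\le6\sqrt R\,N(U)\|D\psi\| .$$
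Also, $|\langle PT_\psi U,K(f)\rangle|\le3\sqrt R\,N(U)\|D\psi\|$ by the first claim and $\|K(f)\|\le3\sqrt R$. Adding these bounds proves the second claim. ∎

For $0<a\le1/2$, let $\Omega_a$ be the set of $W\in\mathcal H$ that admit a critical $X$ with $X_o=I$ and
$$s:=\max\{N(U),\ \|X-I\|_\infty\}<a .$$
By Lemma 2, this $X$ is unique. Thus $X$, $U$ and $s$ are functions of $W$ on $\Omega_{1/2}$. All three conclusions of Theorem 1 hold on $\Omega_a$.

**Lemma 4.** *The sets $\Omega_a$ are open, and $X$ and $U$ are smooth on $\Omega_{1/2}$. For $W\in\Omega_a$ and $H\in\mathcal H$, put $\hat H_e=X_u^\top H_eX_v$. There is $\psi\in\mathcal A$, linear in $H$, such that*
$$\partial_HX_v=X_v\psi_v,\qquad\partial_HU=\hat H+D\psi+T_\psi U,\qquad\|D\psi\|\le\frac{\|P\hat H\|}{1-a}\le2\|H\|. \tag{9}$$
*If $a<b\le1/2$ and $\|H\|\le(b-a)/(12\sqrt R)$, then $W+H\in\Omega_b$.*

*Proof.* Differentiating (5) with $\dot W=H$ and $\dot X_v=X_v\psi_v$ gives $\dot U=\hat H+D\psi+T_\psi U$. The linearization of $PU=0$ is therefore
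$$D\psi+PT_\psi U=-P\hat H .$$
By Lemma 3, the left side has norm at least $(1-a)\|D\psi\|$, so it is an invertible map from $\mathcal A$ to $D\mathcal A$. The implicit function theorem gives openness, smoothness and (9).

Since $N(D\psi)=0$, Lemmas 1 and 3 give $N(\partial_HU)\le(3+9)\sqrt R\|H\|$ on $\Omega_{1/2}$. Also, $\|\partial_HX\|_\infty\le2\sqrt R\|H\|$ by (4). So, for $t\le1$, as long as the segment from $W$ to $W+tH$ lies in $\Omega_{1/2}$,
$$s(W+tH)\le s(W)+b-a<b .$$
Suppose the segment has a first point outside $\Omega_{1/2}$. By compactness of $O(d)^V$, a subsequence of the solutions converges to a critical $X$ at that point, and the limit satisfies the same bound. The point then lies in $\Omega_b$, a contradiction. ∎

### A.3 The residual behaves like fresh noise

From now on, $W$ is standard Gaussian.

**Lemma 5.** *There is an absolute $\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$, $t\in[0,1]$ and $\mathbb P[tW\in\Omega_{1/8}]\ge1/2$, then for all $0<b\le1/4$,*
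$$\mathbb P[tW\notin\Omega_b]\le\varepsilon+70\varepsilon/b .$$

*Proof.* Lemma 4 and (G1) give
$$\mathbb P[tW\notin\Omega_{1/4}]\le\delta:=e^{-1/(18432R)} .$$
Since $1/R=d\log(2nd)/\varepsilon^2$, a small enough $\varepsilon_0$ ensures $\delta\le\varepsilon$ and $d\sqrt{m\delta}\le1$.

Let $\chi=\max\{0,1-\operatorname{dist}(\cdot,\Omega_{1/4})\}$. This function is 1-Lipschitz and equals 1 on $\Omega_{1/4}$. For small $\varepsilon_0$, Lemma 4 places its closed support inside $\Omega_{1/2}$. Define
$$\Xi=\chi\,(X-I),\qquad F=\chi\,U,$$
extended by zero outside $\Omega_{1/2}$, where we also set $U=0$ and $\psi=0$. By (9) and Lemma 2, both functions satisfy the hypothesis of (G3). Below, they and their derivatives are evaluated at $tW$.

Conjugating all $W_e$ by one orthogonal matrix preserves the law of $W$, the sets $\Omega_a$ and $\chi$. It conjugates $X$ and $U$ by the same matrix. Hence every $\mathbb E\Xi_v$ and every $\mathbb EF_e$ is a multiple of $I$.

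*Step 1: the estimate.* We have $\partial_H\Xi_v=\chi X_v\psi_v+(\partial_H\chi)(X_v-I)$. Given $W$, the map $H\mapsto\psi$ has norm at most 2. So (G3), (G4) and Lemma 1 give
$$\mathbb E\|\Xi-\mathbb E\Xi\|_\infty\le\tfrac\pi2(2\varepsilon+\delta/2)\le4\varepsilon .$$
Orthogonality gives $\operatorname{tr}(I-X_v)=\frac12\|X_v-I\|^2$. Since $\|X_v-I\|_{\rm op}\le1/2$ on the support of $\chi$,
$$\|\mathbb E\Xi_v\|_{\rm op}=\frac{\mathbb E\,\chi\|X_v-I\|^2}{2d}\le\tfrac14\mathbb E\|\Xi\|_\infty .$$
Combining the two bounds yields $\mathbb E\|\Xi\|_\infty\le6\varepsilon$.

*Step 2: the mean residual.* By (5),
$$\operatorname{tr}U_e=\langle tW_e,X_uX_v^\top\rangle-\tfrac12\sqrt{w_e}\,\|X_u-X_v\|^2 .$$
For the second term, $\|X_u-X_v\|_{\rm op}\le1$ and Step 1 give $\mathbb E\,\chi\|X_u-X_v\|^2/(2d)\le6\varepsilon$.

For the first term, let $H^j$ range over the $d^2$ coordinate vectors of $\mathcal H$ supported on $e$. Gaussian integration by parts gives
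$$\mathbb E\,\chi\langle tW_e,X_uX_v^\top\rangle=t^2\sum_j\mathbb E\big\langle H^j_e,\ \chi X_u(\psi^j_u-\psi^j_v)X_v^\top+(\partial_{H^j}\chi)X_uX_v^\top\big\rangle,$$
where $\psi^j$ corresponds to $H^j$ in (9).

By (4), $\langle\hat H^j,D\phi\rangle\le\sqrt{w_eR}\,\|D\phi\|$ for all $\phi\in\mathcal A$. Thus $\|P\hat H^j\|\le\sqrt{w_eR}$, and $\|\psi_u^j-\psi_v^j\|\le2R\sqrt{w_e}$. The terms containing $\psi^j$ therefore total at most $2d^2R\sqrt{w_e}$ in absolute value. By Cauchy–Schwarz, the terms containing $\partial\chi$ total at most $\sqrt d\,\delta$.

Dividing by $d$ and using $2dR\le\varepsilon$, we obtain
$$\mathbb EF=F^0+F^1,\qquad F^0_e=z_e\sqrt{w_e}\,I,\quad|z_e|\le7\varepsilon,\qquad\|F^1\|\le\delta\sqrt m\le1 .$$
We have $PF^0=0$, $\langle F^0,K(f)\rangle=\sum_ez_ew_e\|\nabla f\|^2$ and $(T_\psi F^0)_e=z_e(D\psi)_e$. Bounding the contribution of $F^1$ by Lemma 1 and (4) gives
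$$N(\mathbb EF)\le10\varepsilon,\qquad\|T_\psi\mathbb EF\|\le9\varepsilon\|D\psi\|. \tag{10}$$

*Step 3: the centered residual.* Put $\tilde F=F-\mathbb EF$. Let $\kappa$ be the least constant such that
$$\mathbb E|\tilde F|\le\kappa\,\mathbb E|H|\quad\text{for every seminorm on }\mathcal H,$$
where $H$ is standard Gaussian. This constant is finite, because (G4) gives $|x|\le\sqrt{\pi/2}\,\|x\|\,\mathbb E|H|$ for every $x$.

By (9),
$$\partial_HF=\big[\chi(\hat H+D\psi)+T_\psi\mathbb EF\big]+(\partial_H\chi)U+T_\psi\tilde F .$$
Given $W$, each of the three terms is linear in $H$.

* The first map has norm at most $3+18\varepsilon\le4$, by (10).
* The second vanishes on $\Omega_{1/4}$ and has norm at most $\|U\|\le\|W\|$. Its expected norm is thus at most $d\sqrt{m\delta}\le1$.
* For the third, apply (G4) to the map $H\mapsto\psi$ and the seminorm $\psi\mapsto|T_\psi\tilde F|$.

Together with (G3) and (G4), these bounds give
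$$\mathbb E|\tilde F|\le8\,\mathbb E|H|+\pi\,\mathbb E|T_\gamma\tilde F|, \tag{11}$$
where $\gamma\in\mathcal A$ is a standard Gaussian independent of $W$ and $H$.

The function $x\mapsto\mathbb E_\gamma|T_\gamma x|$ is itself a seminorm on $\mathcal H$. The definition of $\kappa$, followed by (G4) and Lemma 1, gives
$$\mathbb E|T_\gamma\tilde F|\le\kappa\,\mathbb E|T_\gamma H|\le2\kappa\,\mathbb E\|\gamma\|_\infty\,\mathbb E|H|\le2\kappa\varepsilon\,\mathbb E|H| .$$
Since (11) holds for every seminorm, $\kappa\le8+2\pi\varepsilon\kappa$. Hence $\kappa\le16$ for small $\varepsilon_0$.

Now take the seminorm $N$. Lemma 1 and (10) give $\mathbb EN(F)\le(16\sqrt{10}+10)\varepsilon\le61\varepsilon$. With Step 1, this yields $\mathbb E[\chi s]\le70\varepsilon$. On $\Omega_{1/4}\setminus\Omega_b$ we have $\chi s\ge b$, so Markov's inequality finishes the proof. ∎

### A.4 Raising the noise

*Proof of Theorem 1.* Decrease $\varepsilon_0$ so that $1121\varepsilon_0\le1/4$, and set $C_0=\max\{560,1/(2\varepsilon_0)\}$. The hypothesis of the theorem then implies $\varepsilon\le\varepsilon_0$.

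We claim that $\mathbb P[tW\in\Omega_{1/8}]\ge1/2$ for all $t\in[0,1]$. This holds at $t=0$, with $X=I$ and $U=0$. If it holds at $t$, Lemma 5 gives $\mathbb P[tW\in\Omega_{1/16}]\ge3/4$. Also, $\|W\|\le2d\sqrt m$ with probability at least $3/4$. By Lemma 4, the claim then holds at every $t'$ with
$$|t'-t|\le\frac1{384\,d\sqrt{mR}} .$$
Finitely many such steps reach $t=1$.

Apply Lemma 5 with $t=1$ and $b=280\varepsilon\le a/2$. It gives $\mathbb P[W\in\Omega_b]\ge1/2$. By Lemma 4, $\Omega_a$ contains every point at distance less than $a/(24\sqrt R)$ from $\Omega_b$. So (G1) gives
$$\mathbb P[W\notin\Omega_a]\le e^{-a^2/(1152R)}, \tag{12}$$
as required. ∎

## B Proof of Theorem 2

Let $W\in\Omega_a$, and substitute $f_v=X_v^\top B_v$. By (8), problem (3) becomes the minimization of $Q(f)$ subject to $f_vf_v^\top=I$. Write $Q(f)=\langle S,ff^\top\rangle$ with $S$ symmetric. By (7), for every $g$ with any number of columns,
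$$(1-a)\|Dg\|^2\le Q(g)\le(1+a)\|Dg\|^2. \tag{13}$$

At a second-order critical point $f$, every tangent direction $\dot f$ satisfies
$$Q(\dot f)\ge\sum_v\langle\Lambda_v,\dot f_v\dot f_v^\top\rangle,\qquad\Lambda_v=\operatorname{sym}\big((Sf)_vf_v^\top\big).$$
Note that $\sum_v\operatorname{tr}\Lambda_v=Q(f)$.

Following McRae & Boumal (2024), take $\dot f_v=\Gamma-f_v\Gamma^\top f_v$, where $\Gamma$ is one standard Gaussian $d\times p$ matrix. This direction is tangent because $\dot f_vf_v^\top$ is skew. With $t_{uv}=\langle f_u,f_v\rangle$,
$$\mathbb E\,\dot f_u\dot f_v^\top=(p-2)I+t_{uv}f_uf_v^\top .$$
Put $g_v=f_v\otimes\operatorname{vec}(f_v)^\top$, so that $g_ug_v^\top=t_{uv}f_uf_v^\top$. The form $Q$ vanishes on constants, and $t_{vv}=d$. Averaging the second-order condition therefore gives
$$Q(g)\ge(p+d-2)\,Q(f).$$

On each edge, $\|g_u-g_v\|^2=2(d^2-t_{uv}^2)\le2d\|f_u-f_v\|^2$. By (13),
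$$(p+d-2)(1-a)\|Df\|^2\le2d(1+a)\|Df\|^2 .$$
The assumption on $p$ says that $(p+d-2)(1-a)>2d(1+a)$. Hence $Df=0$, so $f$ is constant and $BB^\top=XX^\top$. ∎

## C Proof of Theorem 3(i)

By (12), $\mathbb P[W\notin\Omega_{a/2}]\le\delta:=e^{-a^2/(4608R)}$. Let $\chi=\max\{0,1-\operatorname{dist}(\cdot,\Omega_{a/2})\}$. Since $a>24\sqrt R$, Lemma 4 places its support inside $\Omega_a$. Put
$$\Theta=\chi\,(X_uX_v^\top-I),\qquad q=(\mathbb E\|\Theta\|^2)^{1/2}.$$

On $\Omega_a$, we have $\|X_uX_v^\top-I\|\le2a\sqrt d\le\sqrt d$. As in Lemma 5, $\mathbb E\Theta$ is a multiple of $I$, so
$$\|\mathbb E\Theta\|=\frac{\mathbb E\,\chi\|X_uX_v^\top-I\|^2}{2\sqrt d}\le aq .$$

By (9),
$$\partial_H\Theta=\chi X_u(\psi_u-\psi_v)X_v^\top+(\partial_H\chi)(X_uX_v^\top-I),$$
and the map $H\mapsto\psi$ has norm at most $1/(1-a)$. Lemma 1 then gives $\mathbb E_H\|\psi_u-\psi_v\|^2\le kR_{uv}/(1-a)^2$.

The Gaussian Poincaré inequality states that $\mathbb E\|\Theta-\mathbb E\Theta\|^2\le\mathbb E\|\partial_H\Theta\|^2$. Therefore
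$$q\le aq+\frac{\sqrt{kR_{uv}}}{1-a}+\sqrt{d\delta},\qquad\text{so}\qquad q\le\frac{\sqrt{kR_{uv}}}{(1-a)^2}+2\sqrt{d\delta}.$$

The estimation error equals $\Theta$ on $\Omega_{a/2}$ and has norm at most $2\sqrt d$ elsewhere. Its root mean square is thus at most $q+2\sqrt{d\delta}$, which is the stated bound. ∎
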